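# On the failure of the BFGS method for smooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the BFGS method may fail to minimize a convex function that has a Lipschitz continuous gradient and attains its minimum. The example is a $C^\infty$ function of two variables. For an open set of starting points, every unit step satisfies the strong Wolfe conditions and the function values converge to a non-optimal level. Hence the bounded level set in Powell's convergence theorem cannot be dispensed with. With exact line searches, the failure extends to all symmetric secant methods and to the Polak–Ribière method.

## 1 Introduction

Consider a convex function $f:\mathbb R^n\to\mathbb R$ whose gradient is Lipschitz continuous with constant $L$. Suppose that its minimum $f^*$ is attained on a set $X^*\neq\emptyset$. Given a starting point $x^0$, we write $S=\{x\mid f(x)\le f(x^0)\}$, and $d(x,X^*)$ denotes the distance from $x$ to $X^*$.

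**Definition 1.** *Let $0<c_1<c_2<1$. A vector $s$ with $\nabla f(x)^Ts<0$ is a Wolfe step from $x$ if*
$$f(x+s)\le f(x)+c_1\nabla f(x)^Ts,\qquad \nabla f(x+s)^Ts\ge c_2\nabla f(x)^Ts. \tag{1}$$
*It is a strong Wolfe step if also $|\nabla f(x+s)^Ts|\le c_2|\nabla f(x)^Ts|$.*

**Algorithm 1.** *The BFGS method*

Data: $x^0\in\mathbb R^n$, $B_0$ symmetric positive definite, $g^0=\nabla f(x^0)$, $k=0$

WHILE $g^k\ne0$

  $s^k=-t_kB_k^{-1}g^k$, with $t_k>0$ such that $s^k$ is a Wolfe step from $x^k$

  $x^{k+1}=x^k+s^k$, $\;g^{k+1}=\nabla f(x^{k+1})$, $\;y^k=g^{k+1}-g^k$
$$B_{k+1}=B_k-\frac{B_ks^k(s^k)^TB_k}{(s^k)^TB_ks^k}+\frac{y^k(y^k)^T}{(y^k)^Ts^k} \tag{2}$$
  $k=k+1$.

The textbook implementation takes $c_1<1/2$, tries $t_k=1$ first, and keeps this value if it is acceptable.

Gonzaga [10] proved that quasi-Newton iterates with Armijo steps converge, even when $S$ is unbounded, provided that the condition numbers of the matrices are bounded and $f$ has the following property.

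**(H1) Growth condition.** For some $b>0$ and $p\ge1$, the inequality $f(x)-f^*\ge b\,d(x,X^*)^p$ holds on $S$.

The BFGS update does not control the condition numbers, and the steepest descent method with Armijo steps needs no growth condition [3, 11]. This raises the question of what Algorithm 1 guarantees when both hypotheses are removed.

We prove that it does not even guarantee $f(x^k)\to f^*$. Theorem 1 gives a planar $C^\infty$ example, with $B_0=I$ and unit steps, in which the whole infinite run removes an arbitrarily small fraction of the initial gap $f(x^0)-f^*$. Theorem 2 does the same for exact line searches and a large class of methods. Theorem 3 shows that even among strongly convex functions of two variables, the number of BFGS iterations needed to reach a given accuracy cannot be bounded in terms of $L$ and $d(x^0,X^*)$.

**Remark.** In the examples of Gonzaga [9] and of Bolte and Pauwels [2] for steepest descent with exact line searches, the iterates oscillate but the values tend to $f^*$. Here the minimization problem itself is left unsolved.

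**Previous results.** Powell [15] proved in 1976 that $f(x^k)\to f^*$ for Algorithm 1 when $f$ is smooth and convex and $S$ is bounded. Ding, Jin, Yang and Zhou [7] recently obtained complexity estimates without strong convexity. When $S$ is unbounded, Powell's argument still gives $\liminf\|g^k\|=0$. It is classical that vanishing gradients along an unbounded sequence do not force the values of a convex function to approach the infimum [1, 17]. To our knowledge, it had not been decided whether BFGS can generate such a sequence.

The known failures of BFGS give up either convexity or smoothness. The objective functions of Powell [16], Dai [4, 5], Mascarenhas [13, 14] and Diao [6] are non-convex, and the convex example of Xie [18] is polyhedral. Liu, Wang, Wen, Zhang and Yuan [12] show that the DFP method with Wolfe steps may fail on a uniformly convex function, a case in which BFGS converges.

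From the non-convex examples we take the strategy of prescribing the iterates and gradients first and finding the function afterwards. Our representation (3) of the matrices is a variant of a formula of Mascarenhas (see [14]). The new ingredients are a three-step pattern that is compatible with convexity, and a slow deformation of it that makes the total decrease finite.

For comparison, we record what Powell's argument yields.

**Lemma 1.** *If $d(\cdot,X^*)$ is bounded on $S$, then $f(x^k)\to f^*$ along every infinite run of Algorithm 1.*

*Proof.* Set $\gamma_k=(g^k)^TB_k^{-1}g^k$. The first inequality in (1) implies $t_k\gamma_k\to0$. Convexity gives $\|y^k\|^2\le L(y^k)^Ts^k$, so taking traces and determinants in (2) we get
$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-\frac{\|g^k\|^2}{\gamma_k}+L,\qquad \frac{\det B_{k+1}}{\det B_k}=\frac{(y^k)^Ts^k}{t_k^2\gamma_k}\ge\frac{1-c_2}{t_k}.$$
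With $C=L+\operatorname{tr}B_0$, both $\operatorname{tr}B_N$ and $\sum_{k<N}\|g^k\|^2/\gamma_k$ are at most $CN$. By the inequality of the means,
$$\prod_{k<N}\frac{\|g^k\|^2}{t_k\gamma_k}\le\Big(\frac C{1-c_2}\Big)^N\frac{(CN)^n}{\det B_0}.$$
The factors on the left therefore cannot tend to infinity, and $\liminf\|g^k\|=0$. The result follows because $f(x^k)$ decreases and $f(x^k)-f^*\le\|g^k\|\,d(x^k,X^*)$. □

The lemma applies under (H1), when $X^*$ is bounded, and when $n=1$. It also applies when $f$ is real analytic: then $X^*$ is an affine set, and $f$ is invariant along it and coercive on its orthogonal complement. So the dimension of our examples cannot be lowered, and $C^\infty$ cannot be replaced by analytic.

## 2 Analysis of the BFGS algorithm in the plane

We first build sequences that obey the formulas of Algorithm 1, treating the gradients as free data. We then show that these data come from a smooth convex function. The notation $a_k\sim b_k$ means $a_k/b_k\to1$, and $\mathbb B(x,\rho)$ is a closed ball.

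### 2.1 Coordinates for one iteration

Let $e(m)=(m,1)^T$. We call a pair $(g,B)$ a *state* if
$$g=r\,e(m),\qquad B=\alpha\,e(m)e(m)^T+\beta\,e(m+h)e(m+h)^T, \tag{3}$$
with $r,\alpha,\beta>0$ and $h\neq0$. In this case $\det B=\alpha\beta h^2$ and $\alpha=1/(e(m)^TB^{-1}e(m))$.

Conversely, take $g=r\,e(m)$ with $r>0$ and a positive definite $B$, and define $\alpha$ by the last formula. Then $B-\alpha\,e(m)e(m)^T$ is positive semidefinite of rank one, and $(g,B)$ is a state exactly when the $(2,2)$ entry of this matrix is positive. Hence the states form an open set, on which the coordinates $(r,m,h,\alpha,\beta)$ are unique and continuous.

An iteration from a state is specified by three numbers $q>0$, $t>0$ and $\omega<1$. We set
$$s=-tB^{-1}g,\qquad g^+=r\big(\omega\,e(m)+(q-\omega)\,e(m+h)\big),$$
and compute $B^+$ from (2) with $y=g^+-g$.

**Lemma 2.** *(i) We have $s=u\,(1,-m-h)^T$ with $u=tr/(\alpha h)$, and*
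$$-g^Ts=\frac{tr^2}\alpha,\qquad (g^+)^Ts=\omega\,g^Ts,\qquad g^+=qr\,e\big(m+(1-\omega/q)h\big),\qquad \det B^+=\frac{1-\omega}t\det B.$$

*(ii) If $t=1$, $\omega=0$ and $q\ne1$, then $(g^+,B^+)$ is a state with*
$$r^+=qr,\quad m^+=m+h,\quad h^+=\frac h{q-1},\quad \alpha^+=\beta,\quad\beta^+=(q-1)^2\alpha. \tag{4}$$

*(iii) Fix the ratio $\beta/\alpha$ and a positive $\bar q\ne1$. There is a neighborhood of $(\bar q,1,0)$, depending only on these two numbers, such that for $(q,t,\omega)$ in it the pair $(g^+,B^+)$ is a state. On this neighborhood, $h^+/h$, $\alpha^+/\alpha$ and $\beta^+/\alpha$ are continuous functions of $(q,t,\omega)$ alone.*

*Proof.* The vector $s$ given in (i) satisfies $e(m+h)^Ts=0$ and $e(m)^Ts=-tr/\alpha$. Hence $Bs=-tg$, and the two inner products follow. The expression for $g^+$ is immediate. The term subtracted in (2) equals $\alpha\,e(m)e(m)^T$, so
$$B^+=\beta\,e(m+h)e(m+h)^T+\frac{\alpha}{t(1-\omega)}ww^T,\qquad w=(q-\omega)e(m+h)-(1-\omega)e(m).$$
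This gives the determinant. If $\omega=0$ and $q\neq1$, then $w=(q-1)\,e\big(m+h+h/(q-1)\big)$, which proves (ii).

For (iii), let $(\hat g,\hat B)$ be the outcome of the same iteration from the state with coordinates $(1,0,1,1,\beta/\alpha)$. By (ii) and openness, for $(q,t,\omega)$ near $(\bar q,1,0)$ it is a state, and its coordinates $(\hat r,\hat m,\hat h,\hat\alpha,\hat\beta)$ vary continuously. Let $T$ be the matrix such that $Te(\xi)=e(m+h\xi)$ for all $\xi$. The formulas above show that $g^+=rT\hat g$ and $B^+=\alpha T\hat BT^T$. This is the state with coordinates $(r\hat r,m+h\hat m,h\hat h,\alpha\hat\alpha,\alpha\hat\beta)$. □

### 2.2 A nearly periodic run

Let $a=(29+\sqrt{521})/8=6.478178\ldots$, so that
$$4(a-1)(a-5)=5a. \tag{5}$$
Define the following sequences of period three.

| $k \bmod 3$ | $0$ | $1$ | $2$ |
|---|---|---|---|
| $\bar q_k$ | $a$ | $5/a$ | $1/5$ |
| $\bar r_k$ | $1$ | $a$ | $5$ |
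| $\bar h_k$ | $1$ | $1/(a-1)\approx0.182542$ | $-4/5$ |
| $\bar\alpha_k$ | $(a-5)/a$ | $a/(a-5)$ | $5(a-1)/4$ |
| $\bar u_k=\bar r_k/(\bar\alpha_k\bar h_k)$ | $a/(a-5)\approx4.38254$ | $5a/4\approx8.09772$ | $-5/(a-1)\approx-0.91271$ |
| $\bar\delta_k=\bar r_k^2/\bar\alpha_k$ | $a/(a-5)\approx4.38254$ | $a(a-5)\approx9.57590$ | $20/(a-1)\approx3.65085$ |

Set also $\bar\beta_k=\bar\alpha_{k+1}$, $\bar m_0=0$ and $\bar m_{k+1}=\bar m_k+\bar h_k$ for $k\in\mathbb Z$. By (5), these sequences satisfy (4). The sums over one period
$$M=\bar h_0+\bar h_1+\bar h_2\approx0.3825,\qquad U=\bar u_0+\bar u_1+\bar u_2\approx11.5676$$
are positive. We now perturb this pattern so that the numbers $-(g^k)^Ts^k$ become summable. There are two variants:

**(U)** $t_k=1$ for all $k$;  **(E)** $\omega_k=0$ for all $k$.

**Lemma 3.** *In each variant there are states $(g^k,B_k)$, defined for all large $k$ and linked by iterations with parameters $(q_k,t_k,\omega_k)$, such that $t_k\to1$, $\omega_k\to0$ and*
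$$q_k\sim\bar q_k,\qquad r_k\sim\bar r_k\,k^{-5/2},\qquad \alpha_k\sim\bar\alpha_k\,k^{-7/2},\qquad h_k\sim\bar h_k.$$

*Proof.* Let $k$ be a large multiple of three, and suppose that
$$r_k=k^{-5/2},\qquad h_k=1,\qquad \alpha_k=\bar\alpha_0k^{-7/2},\qquad\beta_k=\bar\alpha_1k^{-7/2}. \tag{6}$$
We construct three iterations that lead to (6) with $k+3$ in place of $k$.

Put $\lambda=k/(k+3)$. Take $(t_k,\omega_k)=(1,1-\lambda^7)$ in variant (U), and $(t_k,\omega_k)=(\lambda^{-7},0)$ in variant (E). Leave $q_k=q$ free near $a$. By Lemma 2,
$$\alpha_{k+1}=k^{-7/2}\mathcal A(q,\lambda),\qquad\beta_{k+1}=k^{-7/2}\mathcal B(q,\lambda),\qquad h_{k+1}=\mathcal H(q,\lambda),$$
where the three functions do not depend on $k$, are continuous near $(a,1)$, and satisfy
$$\mathcal A(q,1)=\bar\alpha_1,\qquad \mathcal B(q,1)=(q-1)^2\bar\alpha_0,\qquad \mathcal H(q,1)=1/(q-1).$$

In the next two iterations use $t=1$, $\omega=0$ and
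$$q_{k+1}=1-\sqrt{\lambda^{7/2}\bar\alpha_0/\mathcal A(q,\lambda)},\qquad q_{k+2}=1-\sqrt{\lambda^{7/2}\bar\alpha_1/\mathcal B(q,\lambda)}.$$
At $(a,1)$ these numbers equal $5/a$ and $1/5$, so nearby they lie in $(0,1)$. By (4), the numbers $\alpha_{k+3}=(q_{k+1}-1)^2\alpha_{k+1}$ and $\beta_{k+3}=(q_{k+2}-1)^2\beta_{k+1}$ have the required values. Since $\det B_{k+3}=\lambda^7\det B_k$ and $\det B=\alpha\beta h^2$, we get $h_{k+3}^2=1$. Moreover $h_{k+3}=h_{k+1}/((q_{k+1}-1)(q_{k+2}-1))>0$, so $h_{k+3}=1$.

The condition on $r_{k+3}$ reads $\Phi(q,\lambda)=\lambda^{5/2}$, where $\Phi=q\,q_{k+1}q_{k+2}$ is continuous. The function
$$\Phi(q,1)=\frac qa\Big(5-\frac{4(a-1)}{q-1}\Big)$$
is strictly increasing near $a$ and equals $1$ at $a$. By the intermediate value theorem, for $\lambda$ close to $1$ the condition has a solution $q(\lambda)$, which can be chosen to tend to $a$ as $\lambda\to1$.

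Start from a state satisfying (6) with $k$ large enough, and repeat the construction. Since $(q(\lambda),\lambda)\to(a,1)$, the asymptotic relations follow by continuity. □

Fix one of these two runs. Choose its first point arbitrarily, set $x^{k+1}=x^k+s^k$, and put $\delta_k=-(g^k)^Ts^k>0$. Lemmas 2 and 3 give
$$s^k=u_k(1,-m_k-h_k)^T,\qquad u_k\sim\bar u_k\,k,\qquad\delta_k\sim\bar\delta_k\,k^{-3/2},\qquad m_{k+1}-m_k\sim\bar h_k. \tag{7}$$
In particular $m_k\sim Mk/3$ and $\|g^k\|=O(k^{-3/2})$. Summing the steps, we obtain
$$x^k_1\sim\frac U6k^2,\qquad x^k_2\sim-\frac{UM}{27}k^3. \tag{8}$$
We prescribe the function values and the tangent affine functions by
$$f_k=\frac34\sum_{j\ge k}\delta_j,\qquad \ell_k(x)=f_k+(g^k)^T(x-x^k).$$
The values $f_k$ decrease strictly to zero.

### 2.3 Convexity of the data

Convexity requires the numbers $D(i,j)=f_j-\ell_i(x^j)$ to be nonnegative. We prove this with a margin.

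**Lemma 4.** *There exist $K$ and $\varepsilon\in(0,1/2)$ such that $D(i,j)\ge\varepsilon|f_i-f_j|$ for all $i,j\ge K$.*

*Proof.* We have $D(i,i)=0$ and
$$D(i,j+1)-D(i,j)=r_iu_j(m_j+h_j-m_i)-\tfrac34\delta_j.$$
Define the periodic counterpart by $\bar D(i,i)=0$ and
$$\bar D(i,j+1)-\bar D(i,j)=\bar r_i\bar u_j(\bar m_{j+1}-\bar m_i)-\tfrac34\bar\delta_j.$$
For each fixed integer $\nu$, Lemma 3 and (7) show that $i^{3/2}D(i,i+\nu)-\bar D(i,i+\nu)\to0$. The recursion gives the following values of $\bar D(i,i+\nu)$, with errors below $0.01$.

| $\nu$ | $-5$ | $-4$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $i\equiv0$ | 10.21 | 6.41 | 4.02 | 3.44 | 2.74 | 0 | 1.10 | 3.49 | 0.40 | 3.17 | 8.67 |
| $i\equiv1$ | 26.50 | 31.93 | 17.79 | 0.11 | 3.29 | 0 | 2.39 | 3.31 | 10.88 | 33.34 | 31.99 |
| $i\equiv2$ | 50.15 | 34.48 | 11.81 | 14.47 | 7.18 | 0 | 0.91 | 2.01 | 10.32 | 9.48 | 18.96 |

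We use two features of the table. The entries with $\nu=\pm1,\pm2$ are positive. For $\nu=0,1,2$, the entry at $\nu+3$ exceeds the one at $\nu$, and the entry at $-\nu-3$ exceeds the one at $-\nu$.

To treat distant indices we group the steps in threes, writing $x^{j+3}-x^j=U_j(1,-\mu_j)^T$. By (7), $U_j\sim Uj$, and $\mu_j-m_j$ converges along each residue class modulo three. Hence $\mu_{j+3}-\mu_j\to M>0$. Also, $W_j=U_j/(f_j-f_{j+3})$ is asymptotic to a positive multiple of $j^{5/2}$. With $Q(i,j)=r_iW_j(\mu_j-m_i)$ we have
$$D(i,j+3)-D(i,j)=\big(Q(i,j)-1\big)(f_j-f_{j+3}). \tag{9}$$

The two features of the table give $\varepsilon\in(0,1/2)$ such that, for all large $i$,
$$\begin{aligned}
D(i,j)&\ge\varepsilon|f_i-f_j| &&\text{for } |j-i|\le2,\\
Q(i,j)&\ge1+2\varepsilon &&\text{for } j=i,\ i+1,\ i+2,\\
Q(i,j)&\le1-2\varepsilon &&\text{for } j=i-5,\ i-4,\ i-3.
\end{aligned}\tag{10}$$
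Let $\kappa=(1+\varepsilon)/(1+2\varepsilon)<1$. Take $K$ so large that (10) holds for $i\ge K$, and that $\mu_{j+3}>\mu_j$ and $W_{j'}\ge\kappa W_j>0$ whenever $j'\ge j\ge K$. If in addition $j'\equiv j \pmod 3$, then
$$Q(i,j)>0\quad\Longrightarrow\quad Q(i,j')\ge\kappa\,Q(i,j).$$

Together with the second line of (10), this gives $Q(i,j)\ge1+\varepsilon$ for all $j\ge i$. Together with the third line, it gives $Q(i,j)\le(1-2\varepsilon)/\kappa\le1-\varepsilon$ for $K\le j\le i-3$. By (9), the first line of (10) now propagates away from $i$, three indices at a time, to every $j\ge K$. □

From now on all indices are at least $K$. We take $K$ large enough that also $|\omega_k|\le c_2$ for $k\ge K$. Since $\|g^j\|=O(j^{-3/2})$, by (7) there is $C>0$ such that $\|g^j\|\le C(f_i-f_{i+1})$ whenever $j\ge i$. Consequently
$$\|g^i-g^j\|\le2C|f_i-f_j|,\qquad\|g^j\|\le Cf_j. \tag{11}$$
Set $\rho=\varepsilon/(8C)$.

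**Lemma 5.** *(i) On $\mathbb B(x^j,2\rho)$ we have $\ell_j>0$, and $\ell_j-\ell_i\ge D(i,j)/2>0$ for all $i\ne j$.*

*(ii) For every $\Gamma\ge1$ there is a point $z$ such that $\ell_i\le-\Gamma-1$ on $\mathbb B(z,2\rho)$ for all $i$.*

*Proof.* Let $\|v\|\le2\rho$. By (11), $\ell_j(x^j+v)\ge(1-2\rho C)f_j>0$. By (11) and Lemma 4,
$$(\ell_j-\ell_i)(x^j+v)=D(i,j)+(g^j-g^i)^Tv\ge(1-4\rho C/\varepsilon)D(i,j),$$
which proves (i).

For (ii), we use (8) and $m_i\sim Mi/3$:
$$(g^i)^Tx^i=r_i(m_ix_1^i+x_2^i)\sim\Big(\frac1{18}-\frac1{27}\Big)UM\,\bar r_i\sqrt i\ \longrightarrow\ +\infty.$$
Since $f_i\to0$ and $g^i\to0$, the functions $\ell_i$ tend to $-\infty$ uniformly on $\mathbb B(0,2\rho)$. So the required inequality holds on this ball for all but finitely many $i$. Translating the ball by $(0,-\tau)^T$ lowers each $\ell_i$ by $\tau r_i$, and $r_i>0$. Hence $z=(0,-\tau)^T$ works for large $\tau$. □

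### 2.4 The objective function

Fix a radial $C^\infty$ probability density $\eta$ supported in $\mathbb B(0,\rho)$, with $\eta(0)>0$. If $F$ is convex and Lipschitz continuous, then $F*\eta$ is convex and $C^\infty$. Each of its derivatives of positive order is bounded in terms of the order, $\eta$ and the Lipschitz constant of $F$. Where $F$ is affine on a ball of radius $2\rho$, the two functions agree on the concentric ball of radius $\rho$.

**Theorem 1.** *Let $0<c_1<3/4$, $c_1<c_2<1$ and $0<\theta<1$. There exist a convex $C^\infty$ function $f:\mathbb R^2\to\mathbb R$, with $X^*\ne\emptyset$ and bounded derivatives of every positive order, and a nonempty open set $V$ with the following property. For every $x^0\in V$, the BFGS method with $B_0=I$ and $t_k=1$ for all $k$ takes a strong Wolfe step at every iteration, and*
$$\lim_{k\to\infty}f(x^k)-f^*\ \ge\ \theta\,\big(f(x^0)-f^*\big)\ >\ 0. \tag{12}$$

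*Proof.* Use variant (U), take $\Gamma\ge1$, and define
$$F=\max\Big\{-\Gamma,\ \sup_{i\ge K}\ell_i\Big\},\qquad f=F*\eta.$$
By Lemma 5, $F=\ell_j$ on $\mathbb B(x^j,2\rho)$ and $F=-\Gamma$ on $\mathbb B(z,2\rho)$. As the vectors $g^i$ are bounded, $F$ is finite, convex and Lipschitz continuous. Hence $f$ has the stated regularity, $f=\ell_j$ on $\mathbb B(x^j,\rho)$, and $f^*=f(z)=-\Gamma$.

Start the method at $x^K+v$, where $\|v\|<\rho$, with the matrix $B_K$. Since $\nabla f(x^k+v)=g^k$, induction shows that it generates the points $x^k+v$ and the matrices $B_k$. The curvature condition holds in its strong form because $(g^{k+1})^Ts^k=\omega_k(g^k)^Ts^k$. By (11),
$$f(x^k+v)-f(x^{k+1}+v)\ge(1-2C\|v\|)(f_k-f_{k+1})=\tfrac34(1-2C\|v\|)\,\delta_k.$$
This is at least $c_1\delta_k$ for all $k$ if $\|v\|$ is small enough.

The values $f(x^k+v)$ tend to zero, and the first one lies in $(0,2f_K]$. So (12) holds once $\Gamma\ge\theta(\Gamma+2f_K)$, which is true for large $\Gamma$.

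Finally, the method and the Wolfe conditions are invariant under linear changes of variables. In the variables $B_K^{1/2}x$ the initial matrix is the identity. Renumbering the iterates from zero finishes the proof. □

If the constant $-\Gamma$ is omitted from $F$, the same iterates keep positive values on a smooth convex function that is unbounded below.

The failure is not caused by short steps. The unit steps are asymptotically exact, since $\omega_k\to0$, and $\|s^k\|$ grows like $k^2$. The cosine of the angle between $s^k$ and $-g^k$ decays like $k^{-2}$, so the steps are not strong descent steps in the sense of [10].

## 3 Failure with exact line searches

By a *conjugate direction method* we mean any method that minimizes $f$ exactly along lines $x^k+\mathbb Rd^k$, where $d^k\ne0$ and
$$d^0=-\nabla f(x^0),\qquad (y^k)^Td^{k+1}=0\quad\text{for all }k. \tag{13}$$
BFGS with $B_0=I$ and exact line searches is such a method. Indeed $B_{k+1}s^k=y^k$, and so
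$$(y^k)^TB_{k+1}^{-1}g^{k+1}=(s^k)^Tg^{k+1}=0. \tag{14}$$
In the plane, (13) determines the search lines. This observation is also used in [16, 6], and is related to Dixon's theorem [8].

**Theorem 2.** *Let $c_1,c_2,\theta$ be as in Theorem 1. There exist a convex $C^\infty$ function $f:\mathbb R^2\to\mathbb R$, with $X^*\ne\emptyset$ and bounded derivatives of every positive order, and a nonempty open set $V$ with the following property. For every conjugate direction method and every $x^0\in V$, each line search has a unique solution, each step is a strong Wolfe step, and (12) holds.*

*Proof.* Use variant (E), and take $\Gamma$ and $z$ as in the previous proof. To make the line minimizers unique, we bend the affine pieces slightly.

Let $v^i$ be a unit vector orthogonal to $s^i$. Since $\eta$ is radial, the convolution of $x\mapsto|(v^i)^Tx|$ with $\eta$ equals $\chi((v^i)^Tx)$, where $\chi$ is even and does not depend on $i$. We have $0<\chi(0)\le\rho$ and $\chi''(0)=2\int\eta(0,\xi)\,d\xi>0$. Define
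$$\hat\ell_i(x)=\ell_i(x)+\sigma_i\big(|(v^i)^T(x-x^i)|-\chi(0)\big).$$
Here $\sigma_K=0$. For $i>K$ we choose $\sigma_i\in(0,1]$ so small that, for all $j\ne i$,
$$\sigma_i(\|x^j-x^i\|+3\rho)\le\frac{D(i,j)}4,\qquad 3\rho\sigma_i\le\frac{D(j,i)}4,\qquad\sigma_i(\|z-x^i\|+3\rho)\le1.$$
The first requirement can be met because $D(i,j)>0$ and, by (8), $D(i,j)/\|x^j\|\to r_i>0$ as $j\to\infty$. The second can be met because $\inf_{j\ne i}D(j,i)>0$ by Lemma 4.

Let $F=\max\{-\Gamma,\sup_i\hat\ell_i\}$ and $f=F*\eta$. By Lemma 5 and the choice of $\sigma_i$, we have $F=\hat\ell_j$ on $\mathbb B(x^j,2\rho)$ and $F=-\Gamma$ on $\mathbb B(z,2\rho)$. As before, $f$ has the stated regularity and $f^*=f(z)=-\Gamma$. On $\mathbb B(x^j,\rho)$,
$$f(x)=\ell_j(x)+\sigma_j\big(\chi((v^j)^T(x-x^j))-\chi(0)\big).$$

Let $j>K$, and let $x$ be a point of the line $\mathcal L_j=x^j+\mathbb Rs^j$ with $\|x-x^j\|<\rho$. Then
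$$f(x)=\ell_j(x),\qquad \nabla f(x)=g^j,\qquad \nabla^2f(x)=\sigma_j\chi''(0)\,v^j(v^j)^T.$$
Since $(g^j)^Ts^{j-1}=0$ and $(g^j)^Ts^j<0$, the steps $s^{j-1}$ and $s^j$ are not parallel, and so $(v^j)^Ts^{j-1}\ne0$. Hence $x$ is the unique minimizer of $f$ on $x+\mathbb Rs^{j-1}$.

Start at $x^K+v$ with $v$ small. The gradient there is $g^K$, and we take the first direction $-B_K^{-1}g^K$, which is parallel to $s^K$. The search line meets $\mathcal L_{K+1}$ near $x^{K+1}$. The intersection is the next iterate, and its gradient is $g^{K+1}$. By (13) and (14), the next direction is parallel to $s^{K+1}$. So the next search line is $\mathcal L_{K+1}$, whose minimizer is $x^{K+2}$. By induction, all later iterates are the points $x^k$.

From $x^{K+2}$ on, the first inequality in (1) holds with $3/4$ in place of $c_1$. For the first two steps it holds by continuity when $v$ is small. The strong curvature condition holds because the searches are exact, and (12) follows as before. In the variables $B_K^{1/2}x$ the first direction is the negative gradient, and the orthogonality in (13) is preserved. □

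## 4 Examples

The two theorems cover the following methods.

• **BFGS with an inexact line search.** Theorem 1 applies to every search that tries the unit step first and accepts it when it satisfies the Armijo, Wolfe or strong Wolfe conditions. What the search would do after a rejection is irrelevant.

• **Symmetric secant methods with exact line search.** Suppose that $d^0=-g^0$ and $d^{k+1}=-H_{k+1}g^{k+1}$, where $H_{k+1}$ is symmetric and nonsingular and $H_{k+1}y^k$ is a multiple of $s^k$. The computation (14) gives (13), so Theorem 2 applies. This includes BFGS, DFP, the convex Broyden class, their self-scaling versions, and limited memory BFGS with any positive memory.

• **Conjugate gradients with exact line search.** The Hestenes–Stiefel direction
$$d^{k+1}=-g^{k+1}+\frac{(g^{k+1})^Ty^k}{(d^k)^Ty^k}\,d^k$$
satisfies (13). It coincides with the Polak–Ribière direction, because $(d^k)^Ty^k=\|g^k\|^2$. Both methods fail on the function of Theorem 2.

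**Bounds in terms of the initial distance.** The gradient method with step $1/L$ satisfies $f(x^N)-f^*\le L\,d(x^0,X^*)^2/(2N)$. Our last result shows that BFGS has no bound of this kind, at any rate of decay, even within a class on which Powell's theorem guarantees convergence.

**Theorem 3.** *Let $c_1,c_2$ be as in Theorem 1. There are constants $L$ and $R$ such that for every $N$ there exist a strongly convex $C^\infty$ function $f:\mathbb R^2\to\mathbb R$, with $L$-Lipschitz gradient and Hessian, and a point $x^0$ with $d(x^0,X^*)\le R$, for which the first $N$ unit BFGS steps from $B_0=I$ are strong Wolfe steps and*
$$f(x^N)-f^*\ge1.$$
*The same statement holds for the conjugate direction methods, with exact steps in place of unit steps.*

*Proof.* Use variant (U) for the first assertion and variant (E) for the second. Take $z$ from Lemma 5 with $\Gamma=1$. For $\sigma\in(0,1]$ let
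$$F(x)=\max\Big\{-1+\sigma\|x-z\|^2,\ \max_{K\le i\le K+N}\big(\ell_i(x)+\sigma\|x-x^i\|^2\big)\Big\},$$
and set $f=F*\eta-\sigma\int\|v\|^2\eta(v)\,dv$.

Only finitely many of the strict inequalities given by Lemma 5 are involved, and they hold on compact balls, so they persist for small $\sigma$. Thus $f(x)=\ell_j(x)+\sigma\|x-x^j\|^2$ near $x^j$ for $K\le j\le K+N$, and $f(x)=-1+\sigma\|x-z\|^2$ near $z$.

The function $F-\sigma\|\cdot\|^2$ is a maximum of affine functions. For small $\sigma$, their gradients have norm at most $1+\sup_i\|g^i\|$. Hence $f$ is strongly convex, and its second and third derivatives are bounded independently of $N$. Its minimizer is $z$, and $f^*=-1$.

Since $f(x^j)=f_j$ and $\nabla f(x^j)=g^j$, BFGS started from $(x^K,B_K)$ generates $x^K,\dots,x^{K+N}$ by strong Wolfe steps. In variant (E) these steps are the unique line minimizers, so every method with the same first direction and the orthogonality in (13) generates the same points. The final gap is $1+f_{K+N}>1$. The points $x^K$ and $z$ and the change of variables $B_K^{1/2}x$ do not depend on $N$, which gives the constants $L$ and $R$. □
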